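# The Spectrum of Rare Samples in the Sherrington–Kirkpatrick Spin-Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the extreme eigenvalues of the coupling matrix in the exponentially rare samples of the Sherrington–Kirkpatrick model whose free energy is below the typical one. The results cover replica numbers $0<n<1$ at positive temperature, and all such deviations at zero temperature. At most one eigenvalue leaves the semicircle. It does so exactly when a susceptibility $\chi$, given by the Parisi solution at finite $n$, exceeds one. It then sits at $\chi+1/\chi$, and the spins condense on its eigenvector. In zero field below the critical temperature this happens for arbitrarily small deviations, and as the deviation tends to zero the eigenvalue accounts for exactly one half of the logarithmic cost. In a nonzero field small deviations produce no outlier.

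---

The probability that a mean-field spin glass has an unusually low free energy is by now well understood. Much less is known about the couplings of the samples in which this happens. There are several reasons to ask about their spectrum:

- An event of probability $e^{-O(N)}$ cannot deform the semicircle. It can move a few eigenvalues, and it can turn eigenvectors towards the corners of the hypercube. One would like to know how the cost is shared.
- Eigenvalues are easy to compute, so a spectral signature would be a practical sign of a rare sample.
- The answer gives an observable that probes the order parameter at finite replica number.

For the Sherrington–Kirkpatrick (SK) model, Parisi and Rizzo [1] extended Kondor's computation [2] of the moments $\mathbb E Z^n$ to the whole low-temperature phase. They found that a small negative deviation $\Delta f$ has a cost proportional to $|\Delta f|^{6/5}$. The formula for the moments is now a theorem [3,4]. Aronow and Lopatto [5] proved the exponent, and Pei [6] obtained the constant at positive temperature. The TAP states that carry the deviation are described in [7].

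The spectrum has been understood in simpler situations. At $n=1$ the weight $Z^n$ adds an independent rank-one term to the couplings, and the theory of spiked matrices applies [8]. Foini and Kurchan [9] described the detachment of an eigenvalue in annealed models with one or two replicas. Real $n$ has been treated for spherical spins [10], where $Z$ depends on the eigenvalues alone. For Ising spins at fractional $n$ neither simplification is available, and we know of no earlier formula for the top eigenvalue.

In this letter we prove such a formula, in a range that includes the region of broken replica symmetry. We state the results first and give the proofs in the appendices.

Let $J$ be an $N\times N$ GOE matrix with $\mathbb EJ_{ij}^2=(1+\delta_{ij})/N$, eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and unit eigenvectors $v_i$. For a symmetric matrix $A$ and $y\in\mathbb R^N$ put

$$F(A,y)=\frac1\beta\ln\sum_{\sigma\in\{\pm1\}^N}e^{\beta(\sigma\cdot A\sigma/2+y\cdot\sigma)},$$

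which is read as a maximum when $\beta=\infty$. In a uniform field $h$ we write $F=F(J)=F(J,h\mathbf 1)$. The free energy per spin is $f_J=-F/N$. We use the variable $s=\beta n$, which survives at zero temperature, and call $\mathbb P_s$ the law of $J$ reweighted by $Z^n=e^{sF}$.

An order parameter is a nondecreasing, right-continuous, integrable function $\gamma$ on $[0,1)$ with $0\le\gamma\le\beta$. Let

$$u_q+\tfrac12\left(u_{xx}+\gamma(q)u_x^2\right)=0,\qquad u(1,x)=\beta^{-1}\ln2\cosh\beta x,$$

with $u(1,x)=|x|$ when $\beta=\infty$. Set $c_\gamma=\frac12\int_0^1q\gamma\,dq$ and $\mathcal P(\gamma)=u(0,h)-c_\gamma$. For $0<s<\beta$,

$$\Lambda(s):=\lim_{N\to\infty}\frac1N\ln\mathbb Ee^{sF}=s\,p(s),\qquad p(s)=\min_{\gamma\ge s}\mathcal P(\gamma).\tag{1}$$

For $\beta<\infty$ this is [4, Theorem 2.1], and the minimizer is unique. For $\beta=\infty$ we use any limit point of these minimizers (Appendix A). From the minimizer we form the susceptibility

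$$\chi=u_{xx}(0,h)+s\,u_x(0,h)^2 .\tag{2}$$

At positive temperature it has a simple expression in terms of the function $q(x)$ of [1], the inverse of $\gamma/\beta$:

$$\chi=\beta\Big(1-\int_n^1q(x)\,dx\Big).\tag{3}$$

We write $q_0=\inf\{q:\gamma(q)>s\}$ for the smallest overlap.

The weight $e^{sF}$ selects the free energy $f(s)=-\Lambda'(s)$. If $h\ne0$ or $\beta>1$, then $f(s)$ decreases continuously and strictly from $f_{typ}=-p(0)$. At zero temperature it takes every value below $f_{typ}$. As in [1], we put $\Delta f=f(s)-f_{typ}$ and $\Delta\Sigma=\lim N^{-1}\ln\mathbb P(f_J\le f(s))$.

**Theorem 1.** *Let $0<s<\beta\le\infty$ and $h\in\mathbb R$. Put*

$$\theta=\max(\chi,1),\qquad\lambda=\theta+\frac1\theta,\qquad\rho=\frac1s\Big(\theta-\frac1\theta\Big).$$

*For every $\epsilon>0$ there is $c>0$ such that, for large $N$, the following hold with $\mathbb P_s$-probability at least $1-e^{-cN}$.*

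*(i) $|\lambda_1-\lambda|\le\epsilon$, and all other eigenvalues lie in $[-2-\epsilon,2+\epsilon]$.*

*(ii) The set of $\sigma$ with $|(\sigma\cdot v_1)^2/N-\rho|>\epsilon$ has Gibbs weight at most $e^{-cN}$. For $\beta=\infty$ it contains no ground state.*

*If $h\neq0$ or $\beta>1$, the same holds under $\mathbb P(\,\cdot\mid f_J\le f(s))$.*

The formula can be guessed from integer $n$. There the weight shifts $J$ by $(\beta/N)\sum_a\sigma^a(\sigma^a)^T$, whose nonzero eigenvalues are those of $\beta$ times the overlap matrix, and (3) continues the row sum of that matrix. The proof uses no continuation in $n$. It adds a term $\kappa vv^T$ to $J$, with $v$ a random unit vector, and locates in two ways the strength $\kappa$ at which this term starts to matter. For the spins the threshold is set by $\chi$, and for the matrix it is set by $\lambda_1$.

It remains to decide when $\chi>1$.

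**Theorem 2.** *(i) If $h=0$ and $1<\beta\le\infty$, then $\chi>1$ for every $s\in(0,\beta)$.*

*(ii) If $h\ne0$ and $0<\beta\le\infty$, then $\chi<1$ for all small $s>0$, while $\chi>1$ whenever $1<s<\beta$.*

Thus in a field the deviation must exceed a threshold before an eigenvalue detaches. In the zero-field glass phase there is no threshold. However small the fixed deviation, all but an exponentially small fraction of the samples that achieve it have an outlier.

The outlier has a cost of its own. For $x>2$ one has $\mathbb P(\lambda_1\ge x)=e^{-NI(x)+o(N)}$ [11], where

$$I(x)=\frac12\int_2^{|x|}\sqrt{t^2-4}\,dt\quad(|x|\ge2),\qquad I=0\ \text{ on }[-2,2].$$

**Theorem 3.** *Fix $h=0$ and $1<\beta\le\infty$. Let $w=u_{xxxx}(0,0)^2$, computed from the equilibrium ($s=0$) minimizer. Then $w>0$ and, as $s\to0$,*

$$|\Delta f|\sim\frac{27s^5}{40w^3},\qquad|\Delta\Sigma|\sim\frac{9s^6}{16w^3},\qquad\lambda-2\sim\frac{9s^4}{16w^2},\qquad\rho\sim\frac{q_0}2\sim\frac{3s}{2w}.$$

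*In particular, at every such temperature,*

$$\lim_{\Delta f\uparrow0}\frac{I(\lambda)}{|\Delta\Sigma|}=\frac12 .\tag{4}$$

The first two relations are the $6/5$ law. For $\beta<\infty$ they were proved in [6], together with the asymptotics of $q_0$. The others say that the gap opens as $|\Delta f|^{4/5}$ and that the condensate grows as $|\Delta f|^{1/5}$. If one inserts the Padé estimate of [1], the zero-temperature laws read $\lambda-2\approx1.1\,|\Delta f|^{4/5}$ and $\rho\approx1.1\,|\Delta f|^{1/5}$, which could be tested by importance sampling.

In summary, a slightly atypical sample in the zero-field glass phase spends one half of its cost on a single eigenvalue and the other half on the eigenvectors. Two questions are left open. At positive temperature and $n>1$, Appendix B still shows that there is at most one outlier, but we do not locate it. We have also shown that forbidding the outlier strictly raises the cost when $\chi>1$, but we have not computed by how much.

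## Appendix A: The Parisi Problem at Positive $n$

We use the following standard facts [12,13]. The function $u$ is even in $x$, with $|u_x|\le1$ and $C:=u_{xx}>0$ for $q<1$. Its $x$-derivatives are continuous and bounded on $[0,t]\times\mathbb R$ for $t<1$, and also for $t=1$ if $\beta<\infty$. A change of the data moves $u$ by at most $\frac12\|\delta\gamma\|_1+\|\delta u(1,\cdot)\|_\infty$. When these changes tend to zero, the $x$-derivatives converge locally uniformly and boundedly on $[0,t]\times\mathbb R$ for $t<1$ [15, Lemma 3.3].

Let $X$ solve $dX=\gamma u_x\,dq+dW$ with $X_0=h$, and let $\Gamma(q)=\mathbb Eu_x(q,X_q)^2$. With all functions evaluated at $(q,X_q)$, Itô's formula gives, in integrated form,

$$\Gamma'=\mathbb EC^2,\qquad\Gamma''=\mathbb E[C_x^2-2\gamma C^3],\qquad(\mathbb EC)'=-\gamma\Gamma'.\tag{A1}$$

On an interval where $\gamma$ equals a constant $m$, it also gives

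$$\Gamma'''=\mathbb E[C_{xx}^2-12mCC_x^2+6m^2C^4].\tag{A2}$$

The functional $\mathcal P$ is convex, and its first variation is $\frac12\int(\Gamma-q)\,\delta\gamma\,dq$.

*Optimality.* Let $\gamma$ be a minimizer for some $s\ge0$, and write $\gamma(q)=s+\nu([0,q])$. For $\beta<\infty$, $\nu$ is a measure on $[0,1]$ of mass $\beta-s$. For $\beta=\infty$ it is a measure on $[0,1)$ of unrestricted mass. By the first variation, $\nu$ is carried by the minimum points in $[0,1]$ of

$$G(q)=\int_q^1(\Gamma(r)-r)\,dr,$$

and $\min G=0$ when $\beta=\infty$.

For $\beta<\infty$ we have $\Gamma(1)<1$, so $1\notin\operatorname{supp}\nu$. For $\beta=\infty$, $\gamma$ cannot be constant. If it were, $|u_x|$ would stay away from $1$ for $|x|\le\sqrt{1-q}$. Then $1-\Gamma(q)\ge c\sqrt{1-q}$ and $G<0$ near $q=1$.

In both cases, therefore, $q_0=\min\operatorname{supp}\nu<1$. The conditions for a minimum of $G$ give

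$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad(q\in\operatorname{supp}\nu).\tag{A3}$$

This includes $q=0$, because $G'(0)=-\Gamma(0)\le0$.

Integrating the last relation of (A1) up to $q_0$ yields

$$\chi=\mathbb EC(q_0,X_{q_0})+sq_0\le1+sq_0.\tag{A4}$$

For $\beta<\infty$ we may integrate up to $1$, where $\mathbb EC=\beta(1-\Gamma(1))$. With (A3) this gives $\chi=\beta-\int q\,d\nu=\int_0^1\gamma$, which is (3).

*Limits.* Suppose that $\beta_k\to\beta$, that $\gamma_k\to\gamma$ almost everywhere, and that $\int\gamma_k$ is bounded. Then $\mathcal P$ and the $x$-derivatives of $u$ converge. For $\beta<\infty$ this follows from convergence in $L^1$.

For $\beta=\infty$ put $\tilde u_k=u_k-\frac12\int_q^1\gamma_k$. The stochastic control representation [12] gives

$$|x|\le\tilde u_k(t,x)\le|x|+\sqrt{1-t}+\beta_k^{-1}\ln2 .$$

Apply stability with terminal time $t$ and let $t\to1$. This shows that $\tilde u_k\to\tilde u$ uniformly. The derivatives then converge, and so does $\mathcal P=\tilde u(0,h)+\frac12\int(1-q)\gamma$.

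The minimizers at finite $\beta$ satisfy $\int\gamma\le1+s$, so they have limit points as $\beta\to\infty$. Comparison with bounded order parameters shows that these are minimizers. Since $F$ differs from its zero-temperature value by at most $N\beta^{-1}\ln2$, (1) holds for $\beta=\infty$; see also [4, Section 3]. At every temperature we obtain

$$s\le\int_0^1\gamma\le\chi\le1+s .\tag{A5}$$

In the same way, limit points of the minimizers as $s\to0$ solve the problem with $s=0$, and $p(s)\to p(0)$.

*The derivative of $p$.* Convexity of $\mathcal P$ gives $p(s')\ge p(s)+\frac12(s'-s)(G(0)-\min G)$. The trial functions $\gamma+\epsilon(1-\gamma/\beta)$, with small $\epsilon$ of either sign, give the matching upper bound to first order. So $p$ is convex and $C^1$ on $(0,\beta)$, and

$$p'(s)=\tfrac12\big(G(0)-\min G\big)=\tfrac12\int_0^{q_0}(\Gamma(q)-q)\,dq.\tag{A6}$$

## Appendix B: At Most One Outlier

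This appendix applies to every $s>0$. Call an event *negligible* if its $\mathbb P_s$-probability is exponentially small in $N$. Call a matrix *regular* if its norm is at most $K_0$ and its empirical spectral law is within bounded-Lipschitz distance $\epsilon_N$ of the semicircle law $\mu_{sc}$.

For any $c$, one can choose $K_0$ and $\epsilon_N\to0$ so that a GOE matrix is irregular with probability at most $e^{-cN}$ [11,16]. Also $\mathbb Ee^{sF}\ge1$ and $\mathbb Ee^{2sF}\le e^{O(N)}$. We fix $c$ so large that, by Cauchy–Schwarz, any event of probability $e^{-cN}$ is negligible.

**Lemma 1.** *Let $\epsilon>0$. Outside a negligible event, for all $i\ne j$ and all symmetric $2\times2$ matrices $E$ with $\|E\|\le1$,*

$$\frac sN\left[F(J+VEV^T)-F(J)\right]\le\operatorname{Tr}I(B+E)-\operatorname{Tr}I(B)+\epsilon,\tag{B1}$$

*where $V=(v_i,v_j)$ and $B=\operatorname{diag}(\lambda_i,\lambda_j)$.*

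*Proof.* At the price of a factor $N^2$ we may choose the pair at random. Put the eigenvalues in random order $x_1,\dots,x_N$ and write $J=O\operatorname{diag}(B,x_3,\dots,x_N)O^T$. Here $B$ is $\operatorname{diag}(x_1,x_2)$ conjugated by a uniform rotation, which does not affect the claim, and under $\mathbb P$ the matrix $O$ is an independent Haar matrix.

Under $\mathbb P_s$, given $O,x_3,\dots,x_N$, the block $B$ has Lebesgue density proportional to $e^{\Theta(B)}$, where

$$\Theta(B)=sF-N\operatorname{Tr}\mathcal V(B),\qquad\mathcal V(x)=\frac{x^2}4-\frac1N\sum_{k\ge3}\ln|x-x_k|.$$

The set $\|B\|\le K_0$ has bounded volume. So outside a negligible event $J$ is regular and

$$\Theta(B)\ge\ln\int e^{\Theta}-\epsilon N/3.\tag{B2}$$

Recall that $x^2/4-\int\ln|x-y|\,d\mu_{sc}(y)=I(x)+\frac12$. Truncating the logarithm near zero shows two things, uniformly over regular matrices and on any fixed compact interval. First, $\mathcal V\ge I+\frac12-o(1)$ uniformly. Second, $\mathcal V\to I+\frac12$ in $L^1$.

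Use the first fact on the left of (B2). On the right, restrict the integral to a ball of fixed radius $r$ around $B+E$ and apply Jensen's inequality. The eigenvalues of a uniform point of this ball have bounded density, so the second fact applies. Since $F$ is $N/2$-Lipschitz in operator norm, we obtain (B1) with error $\epsilon/3+O(r)+o(1)$, uniformly in $E$. Take $r$ small. ∎

Cut the unit disc into finitely many cells of diameter at most $\epsilon$, and sort the configurations by the cell containing $V^T\sigma/\sqrt N$. Write $F_S$ for $F$ with the sum restricted to a set $S$. Call a cell *heavy* if its configurations have $F_S\ge F-\epsilon N$. For large $N$ there is a heavy cell.

If $m$ is a point of a heavy cell, (B1) gives

$$\tfrac s2\,m\cdot Em\le\operatorname{Tr}I(B+E)-\operatorname{Tr}I(B)+O(\epsilon).$$

The function $\operatorname{Tr}I$ is $C^1$ with gradient $I'(B)$. Testing with all $E$ of norm $\sqrt\epsilon$, we find

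$$\big\|\tfrac s2\,mm^T-I'(B)\big\|\le\omega(\epsilon),\tag{B3}$$

where $\omega(\epsilon)\to0$ as $\epsilon\to0$. This is an analogue of the balance of forces found for spherical spins in [9].

The matrix $mm^T$ is positive semidefinite and has rank at most one. For the pair $(1,N)$ this gives $I'(\lambda_N)\ge-\omega$. For the pair $(1,2)$ it gives $I'(\lambda_2)\le\omega$. Hence $\lambda_2,\dots,\lambda_N$ lie arbitrarily close to $[-2,2]$.

The first diagonal entry of (B3) gives $|sm_1^2-2I'(\lambda_1)|\le2\omega$ for every heavy cell. The other cells have exponentially small Gibbs weight, and at $\beta=\infty$ they contain no ground state. Since $2I'(\lambda)=\theta-1/\theta$, Theorem 1 for $\mathbb P_s$ follows once we locate $\lambda_1$.

## Appendix C: The Position of the Outlier

*Spherical integrals.* Let $v$ be uniform on the unit sphere and $0<\kappa<1$. The pair $(J+\kappa vv^T,v)$ has density $e^{N\kappa v\cdot Jv/2-N\kappa^2/4}$ with respect to the law of $(J,v)$. Let $L_\kappa(J)$ be the average of this density over $v$. Tilting by such integrals is a known tool for large deviations of eigenvalues [17].

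We use the following result of Guionnet and Maïda [18, Theorem 6]. Along any sequence of symmetric matrices of bounded norm, with spectral law tending to $\mu_{sc}$ and top eigenvalue tending to $x$,

$$\frac1N\ln L_\kappa\to\ell(x)=\frac12\int_2^x(\kappa-\mathcal G(t))_+\,dt.\tag{C1}$$

Here $\mathcal G$ is the Stieltjes transform of $\mu_{sc}$, so that $\mathcal G(a+1/a)=1/a$ for $a\ge1$. Since the sequence is arbitrary, (C1) holds uniformly.

*Guerra's bound in two stages.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$. Suppose first that $\gamma=m_j$ on $[q_{j-1},q_j)$, where $q_0<q_1<\dots<q_k=1$. For $a\ge0$ define $U_a(A,\cdot)=\mathcal T_1\cdots\mathcal T_kF(A,\cdot)$, where

$$\mathcal T_j\phi(y)=m_j^{-1}\ln\mathbb E\exp m_j\phi\Big(y+\sqrt{a(q_j-q_{j-1})}\,g\Big).$$

As in one dimension, $U_a$ is Lipschitz in $\gamma\in L^1$, with constant $aN/2$. This defines it for our minimizer.

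The function $U_a$ is convex and $\sqrt N$-Lipschitz in $y$. It inherits any inequality $F(A,y+y')\le F(A',y)+\text{const}$ that holds for all $y$. Also $U_0=F$ and $U_1(0,y)=\sum_iu(q_0,y_i)$.

**Lemma 2.** *For $a,b\ge0$ and deterministic $A,y$,*

$$\mathbb Ee^{sU_a(A+\sqrt bJ,\;y)}\le e^{-Nsbc_\gamma}\,\mathbb Ee^{sU_{a+b}(A,\;y+\sqrt{bq_0}\,g)}.$$

*Proof.* This is Guerra's argument [19]. By continuity assume that $\beta<\infty$ and that $\gamma$ is a step function with $s<m_1<\dots<m_k<\beta$. Let $(w_\alpha)_{\alpha\in\mathbb N^{k+1}}$ be a Ruelle cascade with parameters $s/\beta,m_1/\beta,\dots,m_k/\beta$. Put $q_{\alpha\alpha'}=q_j$ if $\alpha,\alpha'$ share exactly $j+1$ initial coordinates, and $q_{\alpha\alpha'}=0$ if they share none.

Take the following independent centered Gaussian objects:

- GOE matrices $J^1,J^2,\dots$;
- a process $Y(\alpha)$ with covariance $Nq_{\alpha\alpha'}^2/2$;
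- vectors $z(\alpha)$ and $z'(\alpha)$ with independent coordinates, of covariance $q_{\alpha\alpha'}$ and $(q_{\alpha\alpha'}-q_0)_+$ respectively.

Compare the processes $\xi=\sigma\cdot J^{\alpha_1}\sigma/2+Y(\alpha)$ and $\xi'=z(\alpha)\cdot\sigma$. The covariance of $\xi$ exceeds that of $\xi'$ by

$$\tfrac N2\,(\sigma\cdot\sigma'/N-q_{\alpha\alpha'})^2\,\mathbf 1(\alpha_1=\alpha_1'),$$

which vanishes on the diagonal. By Gaussian interpolation,

$$\beta^{-1}\mathbb E\ln\sum_{\alpha,\sigma}w_\alpha\exp\beta\Big(\sigma\cdot A\sigma/2+(y+\sqrt a\,z'(\alpha))\cdot\sigma+\sqrt b\,\xi\Big)$$

does not decrease when $\xi$ is replaced by $\xi'$. Evaluating both sides by the cascade recursion [20, Theorem 2.9] gives the claim. The process $Y$ contributes $Nbc_\gamma$. ∎

For $\eta\ge-q_0$ put

$$\psi(\eta)=\ln\mathbb Ee^{su(q_0,\;h+\sqrt{q_0+\eta}\,g_1)}-sc_\gamma .$$

On $[0,q_0]$ the function $e^{su}$ solves the backward heat equation. Hence

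$$\psi(0)=\Lambda,\qquad\psi'(0)=s\chi/2,\tag{C2}$$

where $\Lambda=\Lambda(s)$. Lemma 2 with $A=0$ gives, for $0\le\delta<1$ and real $r$,

$$e^{-Ns\delta c_\gamma}\,\mathbb Ee^{sU_\delta(\sqrt{1-\delta}\,J,\;h\mathbf 1+rg)}\le e^{N\psi(r^2-\delta q_0)}.\tag{C3}$$

*The upper bound on $\lambda_1$.* Suppose that $\{\lambda_1\ge\lambda+\epsilon\}$ is not negligible. Split $[\lambda+\epsilon,K_0]$ into $N$ equal intervals, keep the most probable one, and pass to a subsequence. We obtain sets $\mathcal A_N$ of regular matrices on which $\lambda_1\to a+1/a$ uniformly, with $a>\theta$, and

$$\mathbb E[e^{sF};\mathcal A_N]\ge e^{N\Lambda-o(N)}.$$

Fix $\kappa_1\in(1/a,1/\theta)$. By (C2) there is $b_0>0$ such that $\psi(b^2)\le\Lambda+sb^2/(2\kappa_1)$ for $|b|\le b_0$. Choose $\kappa\in(1/a,\kappa_1)$ with $1-1/(\kappa a)<b_0^2/5$. Let $S_v=\{\sigma:|\sigma\cdot v|\le b_0\sqrt N\}$. We estimate in two ways the quantity

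$$D_N=\mathbb E\exp sF_{S_v}(J+\kappa vv^T).$$

First we linearize the square, using $\kappa\mu^2/2=\max_b(b\mu-b^2/(2\kappa))$. With $b$ in a grid of mesh $1/N$ in $[-b_0,b_0]$,

$$F_{S_v}(J+\kappa vv^T)\le\max_b\Big[F(J,h\mathbf 1+b\sqrt Nv)-\frac{Nb^2}{2\kappa}\Big]+O(\ln N).$$

Write $g=|g|v$. By Jensen's inequality in $|g|$, replacing $\sqrt Nv$ by $\sqrt Ng/\mathbb E|g|$ can only increase the mean of $e^{sF}$. So (C3) with $\delta=0$ gives

$$D_N\le e^{o(N)}\max_be^{N[\psi(b^2)-sb^2/(2\kappa)]}\le e^{N\Lambda+o(N)}.\tag{C4}$$

Second, the change of density gives

$$D_N=\mathbb E\Big[L_\kappa(J)\int e^{sF_{S_v}(J)}\,\pi_J(dv)\Big],$$

where $\pi_J$ is the probability measure on the sphere proportional to $e^{N\kappa v\cdot Jv/2}$. For a unit vector $e$ and $t>0$, Jensen's inequality gives

$$\frac{N\kappa t}2\int(v\cdot e)^2\,d\pi_J\le\ln L_\kappa(J+t\,ee^T)-\ln L_\kappa(J).$$

The top eigenvalue of $J+t\,ee^T$ is at most $\lambda_1+t$. Apply (C1) and then let $t\to0$. Uniformly in $e$ and in $J\in\mathcal A_N$,

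$$\int(v\cdot e)^2\,d\pi_J\le\frac2\kappa\,\ell'(a+1/a)+o(1)=1-\frac1{\kappa a}+o(1).$$

Each $\sigma$ therefore lies outside $S_v$ with $\pi_J$-probability at most $1/4$. It follows that, with $\pi_J$-probability at least $1/2$, the set $S_v$ has Gibbs weight at least $1/2$ (or contains a ground state, if $\beta=\infty$). In that case $F_{S_v}\ge F-O(1)$. Hence

$$D_N\ge\exp N\big[\Lambda+\ell(a+1/a)-o(1)\big].$$

Since $\kappa>1/a$, we have $\ell(a+1/a)>0$. This contradicts (C4).

*The lower bound on $\lambda_1$.* If $\chi\le1$, regularity suffices. Let $\chi>1$, so that $q_0>0$ by (A4). We shall show that a non-negligible family of samples must respond to a weak random field with the full susceptibility $\chi$. To do so we trade a small part of $J$ for a Gaussian field, whose variance can then be lowered as well as raised.

Suppose that $\{\lambda_1\le\lambda'\}$ is not negligible, where $2\le\lambda'<\lambda$. Work along a subsequence on which its $\mathbb P_s$-probability is $e^{-o(N)}$. Choose $\kappa\in(1/\chi,1)$ and $\lambda''$ such that

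$$\lambda'<\lambda''<\zeta:=\kappa+1/\kappa .$$

Then fix $\delta>0$, $t=1-\delta$ and $\tau$ such that

$$2K_0\sqrt\delta<\lambda''-\lambda',\qquad1<\tau<\sqrt t\,\kappa\chi .$$

Let $\mathcal A$ be the set of regular matrices with $\lambda_1\le\lambda''$. Put $r_0=\sqrt{\delta q_0}>0$ and

$$\phi_N(r)=\frac1N\ln\mathbb E\big[e^{sU_\delta(\sqrt tJ,\;h\mathbf 1+rg)};\,J\in\mathcal A\big]-s\delta c_\gamma .$$

This is a convex function of $r$, and (C3) gives $\phi_N(r)\le\psi(r^2-r_0^2)$.

Write the original matrix as $\sqrt tJ_1+\sqrt\delta J_2$, with $J_1,J_2$ independent GOE matrices. If both are regular and the original matrix has $\lambda_1\le\lambda'$, then $J_1\in\mathcal A$. So $\mathbb E[e^{sF};J_1\in\mathcal A]\ge e^{N\Lambda-o(N)}$. Lemma 2, applied to $J_2$ at fixed $J_1$ with $a=0$ and $b=\delta$, now gives $\phi_N(r_0)\ge\Lambda-o(1)$.

Thus $\phi_N$ asymptotically touches its smooth upper bound at $r_0$. For $r_-<r_0<r$, convexity gives

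$$\frac{\phi_N(r)-\phi_N(r_0)}{r-r_0}\ge\frac{\Lambda-o(1)-\psi(r_-^2-r_0^2)}{r_0-r_-}.$$

Let $N\to\infty$ and then $r_-\uparrow r_0$. By (C2) the right side tends to $s\chi r_0$. With $r^2=r_0^2+\eta$ and $\eta>0$ small, we obtain

$$\liminf_N\phi_N(r)\ge\Lambda+\tfrac12s\chi\eta-O(\eta^2).\tag{C5}$$

We now bound $\phi_N(r)$ from above using the spectrum. Replace $rg$ by $r_0g+\sqrt\eta\,g'$, with $g'$ an independent copy of $g$, and let $v=g'/|g'|$. Consider the event

$$\mathcal E=\big\{|g'|^2\le\tau N,\ \ \kappa\,v\cdot(\zeta-J)^{-1}v<1\big\}.$$

For $J\in\mathcal A$ the resolvent is uniformly bounded, and the mean of $v\cdot(\zeta-J)^{-1}v$ tends to $\mathcal G(\zeta)=\kappa<1/\kappa$. By concentration, $\mathbb P(\mathcal E^c\mid J)\le e^{-c_0N}$, with $c_0>0$ independent of $\eta$.

The field $\sqrt\eta\,g'$ changes $U_\delta$ by at most $\sqrt{\eta N}\,|g'|$. By Cauchy–Schwarz in $g'$, the contribution of $\mathcal E^c$ to $e^{N\phi_N(r)}$ is at most $\exp N[\Lambda-c_0/2+O(\sqrt\eta)]$. For small $\eta$ this is below $e^{N\Lambda}$.

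On $\mathcal E$, every $\sigma$ satisfies

$$\sqrt\eta\,g'\cdot\sigma\le\frac{\sqrt t\,\kappa}2(v\cdot\sigma)^2+\frac{N\eta\tau}{2\sqrt t\,\kappa}.$$

With $J'=J+\kappa vv^T$, it follows that for all $y$

$$U_\delta(\sqrt tJ,\;y+\sqrt\eta\,g')\le U_\delta(\sqrt tJ',y)+\frac{N\eta\tau}{2\sqrt t\,\kappa}.$$

The second condition in $\mathcal E$ says that the top eigenvalue of $J'$ is below $\zeta$. Moreover $J'$ has bounded norm and nearly semicircular spectral law. On such matrices the density $L_\kappa$ of $J'$ with respect to the GOE is at most $e^{o(N)}$, by (C1). So we may replace $J'$ by a GOE matrix and apply (C3) at $r_0$:

$$\limsup_N\phi_N(r)\le\Lambda+\frac{s\eta\tau}{2\sqrt t\,\kappa}.$$

Since $\tau<\sqrt t\,\kappa\chi$, this contradicts (C5) for small $\eta$. Theorem 1 is proved for $\mathbb P_s$. The conditional version is completed at the end of Appendix D.

## Appendix D: The Sign of $\chi-1$

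Let $\beta<\infty$, let $\gamma$ be any order parameter, and let $m=\gamma(q)>0$. Define

$$c=mC,\qquad z=-\frac{C_x}{2C},\qquad Q=z_x-c,\qquad H=z^2+c-2Q .$$

Lopatto [14, Proposition 3.1] proved that these functions of $x$ are bounded and that, in our units,

$$z\ge mu_x,\qquad Q\ge0,\qquad H_x\ge0\qquad(x\ge0).\tag{D1}$$

The next lemma is a special case of his crossing property. We include his covariance argument in the form needed here.

**Lemma 3.** *Let $h=0$ and $\beta\le\infty$, and let $\gamma=m>0$ on $[0,b)$ with $b<1$. Then $\Gamma'\le\max(\Gamma'(0),\Gamma'(b))$ on $[0,b]$.*

*Proof.* It suffices to treat $\beta<\infty$. The other case follows by using $\min(\gamma,\beta)$ and letting $\beta\to\infty$.

For $0<q<b$ the density of $X_q$ is proportional to $e^{mu-x^2/(2q)}$. Put $M=x/q+z-mu_x$. Integration by parts gives

$$\mathbb E\big[C^2\big(R_x-(M+3z)R\big)\big]=0\tag{D2}$$

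whenever $R$ and $R_x$ grow polynomially. Introduce the even functions

$$\varphi=2z^2-c,\qquad K=M^2+z^2+c-1/q,\qquad\Psi=z(M+z)-Q .$$

By (A1), and (D2) with $R=z$,

$$\Gamma''=2\,\mathbb E[C^2\varphi]=-2\,\mathbb E[C^2\Psi].$$

The integrand of (A2), divided by $C^2$, is

$$4(\varphi-Q)^2-48cz^2+6c^2=\varphi K+2H\Psi+R_x-(M+3z)R,$$

where $R=\varphi M+11zc-4z^3$. This identity is checked by expanding, with $c_x=-2zc$, $z_x=Q+c$ and $M_x=Q+1/q$. Hence $\Gamma'''=\mathbb E[C^2(\varphi K+2H\Psi)]$.

For $x>0$, (D1) gives $M>0$, $H_x\ge0$ and

$$\varphi_x=z(4Q+6c)>0,\qquad K_x=2MM_x+2zQ>0,$$

$$\Psi_x=z_x(M+2z)+z/q+H_x/2>0 .$$

At a zero of $\Gamma''$, both $\varphi$ and $\Psi$ have mean zero under the law of $X_q$ weighted by $C^2$. Increasing functions of $|x|$ are positively correlated, so $\Gamma'''>0$ there. Thus $\Gamma'$ has no local maximum in $(0,b)$. ∎

*Proof of Theorem 2(i).* Suppose that $\chi\le1$. Then $\Gamma(0)=0$ and $\Gamma'(0)=\chi^2\le1$. By (A1) and evenness, $\Gamma''(0+)=-2\gamma(0)\chi^3<0$. So $\Gamma'<1$ and $\Gamma(q)<q$ on some interval $(0,\epsilon)$. By (A3) this interval does not meet the support of $\nu$.

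If the support contains a positive point, let $b$ be the smallest one. Lemma 3 and (A3) give $\Gamma'\le1$ on $[0,b]$. Then $\Gamma(b)<b$, contrary to (A3).

Otherwise $\gamma$ is constant. This was excluded for $\beta=\infty$. For finite $\beta$ it forces $\gamma\equiv\beta$, so that $\chi=\beta>1$, again a contradiction. ∎

*Proof of Theorem 2(ii).* The second claim follows from (A5). For the first, let $s\to0$ along a sequence for which the minimizers converge. The limit is a minimizer for $s=0$, and $\chi$ converges to its susceptibility.

For this limit $\Gamma(0)=u_x(0,h)^2>0$, so $0<q_0<1$ and $X_{q_0}$ has a positive density. The function $C(q_0,\cdot)$ is positive and integrable, hence not constant. By (A4) and (A3), the limiting susceptibility is $\mathbb EC<(\mathbb EC^2)^{1/2}\le1$. ∎

*Conditioning on the free energy.* If $h\ne0$, then $G'(0)<0$. If $h=0$ and $\beta>1$, then $G'(0)=0$ and $G''(0)=1-\chi^2<0$. In both cases $p'>0$ by (A6), so $\Lambda'=p+sp'$ is continuous and strictly increasing. For $\beta=\infty$ it is unbounded, because $\Lambda(s)\ge s^2/4$.

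Under $\mathbb P_{s'}$ the variable $F/N$ concentrates at $\Lambda'(s')$. Letting $s'\downarrow s$ gives a lower bound on $\mathbb P(f_J\le f(s))$ that matches Chebyshev's upper bound. Therefore

$$\Delta\Sigma=\Lambda-s\Lambda'=-s^2p'(s).\tag{D3}$$

For any event $\mathcal B$,

$$\mathbb P(\mathcal B,\ f_J\le f(s))\le e^{N\Delta\Sigma+o(N)}\,\mathbb P_s(\mathcal B).$$

So negligible events have exponentially small conditional probability. This completes Theorem 1.

## Appendix E: Small Deviations

Let $h=0$ and $1<\beta\le\infty$. The equilibrium minimizer $\gamma_*$ is unique [12,13]. It vanishes at $0$ and is continuous and strictly increasing near $0$. This is [14, Theorem 1.1] for finite $\beta$ and [15, Theorem 1.3] for $\beta=\infty$. By Appendix A, as $s\to0$ we have $\gamma\to\gamma_*$ almost everywhere, and the $x$-derivatives of $u$ converge. By Theorem 2 and (A5), $\chi\to1$.

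The cubic approximation of $\Gamma$ used below was established by Pei [6] at positive temperature. We derive it here so as to include $\beta=\infty$.

*The constant $w$ is positive.* Pass to the limit in (D1) at $q=0$. For the equilibrium solution this shows that $z\ge0$ and that $z^2-2z_x$ is nondecreasing on $x\ge0$. If $w=0$, then $z(0)=z_x(0)=0$, and so $2z_x\le z^2$. Gronwall's lemma gives $z\equiv0$. Then $C(0,\cdot)\equiv1$, which contradicts $|u_x|\le1$.

*The smallest overlap is marginal.* Every fixed open interval near $0$ meets the support of $\nu$ when $s$ is small. In particular $q_0\to0$, and $q_0>0$ by (A4).

Suppose that $\Gamma'(q_0)<1$ along a sequence $s\to0$. By (A3), $q_0$ is then isolated in the support. The next support point $b$ tends to $0$, and so does the value of $\gamma$ on $[q_0,b)$. By (A2), $\Gamma'''=w+o(1)>0$ on this interval. So $\Gamma'$ is convex there, with $\Gamma'(q_0)<1$ and $\Gamma'(b)\le1$. This contradicts $\Gamma(b)-\Gamma(q_0)=b-q_0$. Hence $\Gamma'(q_0)=1$ for small $s$.

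*The expansion.* On $[0,q_0]$ we have $\gamma=s$ up to the endpoint. By (A1) and (A2), uniformly on this interval,

$$\Gamma'(q)=\chi^2-2s\chi^3q+\tfrac12(w+o(1))\,q^2 .$$

The conditions $\Gamma'(q_0)=1$ and $\Gamma(q_0)=q_0$ become

$$\chi^2-1=2s\chi^3q_0-\tfrac12(w+o(1))q_0^2=s\chi^3q_0-\tfrac16(w+o(1))q_0^2 .$$

It follows that

$$q_0\sim\frac{3s}w,\qquad\chi-1\sim\frac{sq_0}4\sim\frac{3s^2}{4w},\qquad\Gamma(q)-q=\frac w6\,q(q_0-q)^2+o(q_0^3).$$

By (A6), $p'(s)\sim wq_0^4/144\sim9s^4/(16w^3)$. The first two relations of Theorem 3 now follow from $|\Delta f|=p(s)-p(0)+sp'(s)$ and (D3). Finally,

$$\lambda-2\sim(\chi-1)^2,\qquad\rho\sim\frac{2(\chi-1)}s,\qquad I(\lambda)\sim\frac23(\lambda-2)^{3/2}\sim\frac{9s^6}{32w^3}.$$

These give the remaining relations and (4). ∎

## References

[1] G. Parisi and T. Rizzo, Phys. Rev. Lett. **101**, 117205 (2008), arXiv:0706.1180; Phys. Rev. B **79**, 134205 (2009).

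[2] I. Kondor, J. Phys. A **16**, L127 (1983).

[3] M. Talagrand, J. Stat. Phys. **126**, 837 (2007); P. Contucci and E. Mingione, Commun. Math. Phys. **368**, 1323 (2019).

[4] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, arXiv:2603.06368.

[5] P. M. Aronow and P. Lopatto, arXiv:2609.09103.

[6] Y. R. Pei, arXiv:2610.06480.

[7] J. Boursier, arXiv:2607.29330; Y. R. Pei, arXiv:2610.06490.

[8] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005); F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[9] L. Foini and J. Kurchan, SciPost Phys. **12**, 080 (2022). See also D. Wang and L.-H. Tang, SciPost Phys. **17**, 106 (2024).

[10] T. Tulinski, J. Fernandez-De-Cossio-Diaz, S. Cocco and R. Monasson, arXiv:2604.17936.

[11] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001).

[12] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields **161**, 817 (2015); Commun. Math. Phys. **335**, 1429 (2015); Ann. Probab. **45**, 4617 (2017).

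[13] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017); W.-K. Chen, M. Handschy and G. Lerman, ibid. **171**, 53 (2018).

[14] P. Lopatto, arXiv:2607.11756, version of October 2026.

[15] H.-B. Chen, arXiv:2607.18032.

[16] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).

[17] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[18] A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005).

[19] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[20] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).
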